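# On the Tanner Graph Cycle Distribution of Random Irregular LDPC Code Ensembles Beyond the Poisson Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cycle multiplicities of a uniformly random Tanner graph with $\eta$ edges and prescribed degrees, for cycle lengths that grow with $\eta$. Let $\nu$ be the product of the mean forward degrees of the two sides. We assume that the degrees lie between $2$ and a constant, and that the ensemble is either irregular, with degree variance bounded away from zero, or bi-regular with $\nu>1$. For lengths up to $2k$, where $\nu^k\le\eta^{2-\varepsilon}$, we prove that the multiplicities are jointly within total variation distance $O(\eta^{-c})$ of a mixed Poisson law. In this law, given a single standard normal variable $Z$, the numbers of $2j$-cycles are independent Poisson variables with means $(\nu e^{\sigma Z/\sqrt\eta})^j/(2j)$, where $\sigma$ is explicit. For the irregular ensembles, we deduce that the independent Poisson law holds if and only if $k\nu^k=o(\eta)$, and we determine its asymptotic error for every $k$.

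## I. Introduction

Cycles in the Tanner graph of a low-density parity-check (LDPC) code correlate the messages of an iterative decoder, and they are the building blocks of trapping sets. This motivates the study of $N_{2j}$, the number of cycles of length $2j$, in a random code.

Following Bollobás [2], Dehghan and Banihashemi [1, Theorem 1] considered random bipartite graphs with bounded degrees, all at least two. They proved that, for fixed $k$, the variables $N_4,\dots,N_{2k}$ are asymptotically independent and Poisson. They determined the means to be $\nu^j/(2j)$ up to a factor involving Specht's ratio.

For growing lengths, the strongest results known to us concern regular degrees. McKay, Wormald and Wysocka [3] proved a Poisson approximation for $d$-regular graphs on $n$ nodes up to length $r$, when $(d-1)^{2r-1}=o(n)$. Johnson [4] relaxed this to $\sqrt r(d-1)^{3r/2-1}=o(n)$. For bi-regular graphs with $\eta$ edges, Dumitriu and Zhu [5] obtained the total variation bound $O(\sqrt k\,\nu^{3k/2}/\eta)$. These three results allow growing degrees, which ours does not. Yu [6] treated noisy random lifts up to logarithmic lengths, and Garmo [7] found limit laws for long cycles in regular graphs. For irregular models, see [8] for fixed lengths in the configuration model, and [9] for inhomogeneous random graphs, where unbounded lengths are treated in the subcritical case.

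In this work, we show that irregularity changes the law of longer cycles, because it makes the growth rate $\nu$ fluctuate. Under Condition A below, and for $\nu^k\le\eta^{2-\varepsilon}$, the multiplicities are close in total variation to conditionally independent Poisson variables with means
$$\Lambda_j=\frac{\big(\nu e^{\sigma Z/\sqrt\eta}\big)^j}{2j},\tag{1}$$
where one standard normal variable $Z$ serves all lengths. In the irregular case, this gives the exact range $k\nu^k=o(\eta)$ of the law in [1]. It also describes the multiplicities up to almost twice that length. In the bi-regular case, $\sigma=0$, and for bounded degrees the range of lengths is almost three times that of [5].

The proof uses the generator form of Stein's method, due to Barbour [10] and Götze [11]. As in Barbour, Luczak and Xia [12], we pass from smooth test functions to total variation by showing that the law is almost invariant under small shifts. Lemma 5 follows the idea of Chatterjee's second-order Poincaré inequalities [13], and switchings were combined with Stein's method in [4]. The main new steps are Lemmas 4 and 6, which apply even when a typical edge lies on polynomially many of the counted cycles.

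Section II sets up the notation. Section III contains the main result and its application to the Poisson threshold. Section IV concludes, and the lemmas are proved in Appendix I.

## II. Definitions and Notations

Let $\mathcal G$ be the uniform ensemble of simple bipartite graphs on $U\cup W$ with prescribed degrees and $\eta$ edges. A node of degree $d$ contains $d$ *cells*. The sets of cells in $U$ and $W$ are denoted by $A$ and $B$.

Let $\xi_u$ be the degree minus one of the node of a uniform cell of $A$, and define $\xi_w$ likewise for $B$. Put $\nu_u=E\xi_u$ and $s_u=\mathrm{Var}(\xi_u)/\nu_u^2$, define $\nu_w,s_w$ likewise, and let
$$\nu=\nu_u\nu_w,\qquad \mathcal V(x,y)=\frac{2\nu_ux^2+4\nu xy+2\nu_wy^2}{\nu-1},\qquad \sigma^2=\mathcal V(s_u,s_w).\tag{2}$$
We fix an integer $\Delta$ and $0<\varepsilon<1/2$, and assume the following.

**Condition A.** All degrees lie in $[2,\Delta]$. Moreover, either $s_u+s_w\ge\varepsilon$ (the *irregular case*), or $s_u=s_w=0$ and $\nu>1$ (the *bi-regular case*).

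Since $\mathrm{Var}(\xi_u)\le\Delta(\nu_u-1)$, and likewise for $\xi_w$, we have $\nu\ge1+\varepsilon/\Delta$.

The constants $c,C>0$ depend only on $\Delta,\varepsilon$ and may change between occurrences. We write $f\preceq g$, or $f=O^*(g)$, if $|f|\le\eta^{o(1)}g$ uniformly. For a random variable, $F\prec g$ means that $\|F\|_p\preceq g$ for every fixed $p$. This relation is preserved by maxima of polynomially many variables. By Markov's inequality, it implies $E|FF'|\preceq g(E|F'|+\eta^{-10})$ whenever $|F'|\le\eta^{O(1)}$.

An event is *likely* if it has probability $1-O(\eta^{-c})$, and $F\simeq F'$ means $d_{TV}(F,F')=O(\eta^{-c})$. All lengths in the lemmas are $O(\log\eta)$, so sums over lengths are absorbed by $\preceq$.

A *configuration* is a bijection $\omega:A\to B$, identified with its set of edges. A uniform $\omega$ defines the multigraph ensemble $\mathcal G^*$, and $\mathcal G^*$ conditioned on $N_2=0$ is $\mathcal G$. In $\mathcal G^*$, let $X_j=N_{2j}$ and $X=(X_1,\dots,X_k)$, and put
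$$\lambda_j=\frac{\nu^j}{2j},\qquad v_j=\frac{\sigma\nu^j}{2\sqrt\eta},\qquad \Sigma_{ij}=\lambda_j\mathbf 1_{i=j}+v_iv_j.$$
On $\mathbb R^k$, let $\|\theta\|_\Sigma=(\theta^T\Sigma\theta)^{1/2}$, with dual norm $\|\cdot\|_*$. Note that $|\theta_j|\le\lambda_j^{-1/2}\|\theta\|_\Sigma$.

For $x\in A$ and $y\in B$, a *$j$-route* is a path of $2j-1$ edges between the nodes of $x$ and $y$ that uses neither of these two cells. Let $K_j(x,y)$ be the number of $j$-routes, and let $R_j=K_j-\nu K_{j-1}$. Thus $K_j(a):=K_j(a,\omega(a))$ counts the $2j$-cycles that use the cell $a$.

For a transposition $\tau=(a\,a')$ of $A$, let $D_\tau F(\omega)=F(\omega\tau)-F(\omega)$. Unless it is summed over, $\tau$ is uniform and independent of $\omega$, and $E_\tau$ denotes averaging over $\tau$ alone. We write $D_j=D_\tau X_j$ and $D=D_\tau X$. Let $Y_j$ be the number of $2j$-cycles using $a$ or $a'$ in $\omega$, plus the same number in $\omega\tau$. Then $|D_j|\le Y_j$. Finally, let
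$$L=\frac1\eta\sum_\tau D_\tau,\qquad P_t=e^{tL},\qquad \Gamma(F,F')=\frac{\eta-1}4E_\tau[D_\tau F\,D_\tau F'].$$
We have $E\Gamma(F,F')=-E[F\,LF']$. The sum of all transpositions is central. Hence transpositions of $B$, acting on the left, define the same $L$, and $P_t$ commutes with differences on either side. If $F$ is a sum of functions that each depend on at most $d$ values of $\omega$, then
$$\mathrm{Var}F\le E\Gamma(F,F)\le2d\,\mathrm{Var}F.\tag{3}$$
The first inequality holds for every $F$, because $L$ has spectral gap $1$ [14]. The second holds because $d$ given values of $\omega$ evolve as a reversible chain with jump rate at most $d$, on which $-L$ has spectrum in $[0,2d]$.

## III. Random Irregular and Bi-Regular Graphs

### A. Main Result

Let $Z$ be standard normal. Given $Z$, let $M_1,M_2,\dots$ be independent Poisson variables with the means $\Lambda_j$ of (1).

**Theorem 1.** *Suppose that Condition A holds and $\nu^k\le\eta^{2-\varepsilon}$. Then, in the ensemble $\mathcal G$,*
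$$d_{TV}\big((N_4,N_6,\dots,N_{2k}),(M_2,M_3,\dots,M_k)\big)\le C\eta^{-c}.$$

We obtain Theorem 1 from its counterpart for multigraphs.

**Theorem 2.** *Under the same assumptions, $X\simeq(M_1,\dots,M_k)$ in $\mathcal G^*$.*

By projection, we may take $k$ to be the largest integer with $\nu^k\le\eta^{2-\varepsilon}$. Put $\delta=\varepsilon/50$. The proof rests on six lemmas about $\mathcal G^*$, which are proved in Appendix I. The first three are counting estimates. Call a set of edges *sparse* if each of its connected subgraphs with at most $(\log\eta)^{5/4}$ edges has cycle rank less than $\sqrt{\log\eta}$.

**Lemma 1.** *Regard a cycle through a node as a path from that node to itself.*

*(a) The probability that $\omega$ is not sparse decays faster than every power of $\eta$.*

*(b) Let $H$ be sparse with $O(\log\eta)$ edges. Given $H\subset\omega$, the expected number of paths of length $\ell$ that join two given nodes and are not contained in $H$ is $\preceq\nu^{\ell/2}/\eta$.*

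*(c) The number of paths of length $\ell$ between two given nodes is $\prec1+\nu^{\ell/2}/\eta$. The number starting at a given node is $\prec\nu^{\ell/2}$.*

*(d) For $i>j$ and $t\ge0$,*
$$EY_j\preceq\frac{\nu^j}\eta,\qquad Y_j\prec1+\frac{\nu^j}\eta,\qquad \Pr(|D_j|\ge2)\preceq\frac{\nu^{2j}}{\eta^2},\qquad E[Y_jP_tY_i]\preceq\frac{\nu^{i+j}}{\eta^2}.$$

**Lemma 2.** *For $i\le j$, we have $EX_j=\lambda_j(1+O^*(1/\eta))$ and*
$$\mathrm{Cov}(X_i,X_j)=\Sigma_{ij}+O^*(\nu^j/\eta+\nu^{i+j}/\eta^2).$$

In particular, for $\|\theta\|_\Sigma,\|\theta'\|_\Sigma\le1$,
$$\mathrm{Cov}(\theta\cdot X,\theta'\cdot X)=\theta^T\Sigma\theta'+O(\eta^{-c}).\tag{4}$$

**Lemma 3.** *Let $x\in A$ and $y\in B$ be independent uniform cells, and put $r_j=\nu^j/\eta^2+\nu^{2j}/\eta^3$.*

*(a) For $j\ge3$, both $R_j(x,y)$ and $R_j(x,\omega(x))$ have second moment $(1+\nu)\nu^j/\eta+O^*(r_j)$.*

*(b) For $j\ge3$, the average of $R_j(x,y)$ over either argument has second moment $O^*(r_j)$.*

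*(c) For $j\ge1$, we have $\|\sum_{a\in A,\,b\in B}K_j(a,b)-\eta\nu^j\|_2\preceq\sqrt\eta\,\nu^j$.*

The next two lemmas control the effect of one transposition, and the last gives the invariance under shifts.

**Lemma 4.** *Let $D^+$ be $D$ with the coordinates satisfying $\nu^j\le\eta$ set to zero. There are nonnegative functions $Q_1,Q_2$ of $(\omega,\tau)$ such that*
$$\|D^+\|_*\le Q_1+Q_2,\qquad Q_1\prec\eta^{-1/2},\qquad \|Q_2\|_2=O(\eta^{-1/2-c}).$$

**Lemma 5.** *Suppose that $\|\theta\|_\Sigma,\|\theta'\|_\Sigma\le1$ and that $\theta_j=\theta_j'=0$ whenever $\nu^j\le\sqrt\eta$. Then $\mathrm{Var}\,\Gamma(\theta\cdot X,P_t(\theta'\cdot X))=O(\eta^{-c})$, uniformly in $t\ge0$.*

**Lemma 6.** *Uniformly over $u\in\mathbb Z^k$ with $\|u\|_*\le\eta^{-1/2+3\delta}$, we have $X+u\simeq X$.*

**Proof of Theorem 2.** Call $j$ *low* if $\nu^j\le\eta^{1-\delta}$, and *high* otherwise. Split $X=(\check X,\hat X)$ into its low and high parts. Let $\hat\Sigma$ be the high block of $\Sigma$, and put
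$$\zeta=\hat\Sigma^{-1/2}(\hat X-E\hat X),\qquad \gamma=\eta^{-1/2+2\delta}.$$
Let $\Pi$ consist of independent Poisson variables with means $\lambda_j$, for low $j$. Let $\mathbf Z,\mathbf Z'$ be standard normal vectors indexed by the high $j$. Take these three vectors and $\omega$ to be independent. We first prove that
$$(\check X,\zeta+\gamma\mathbf Z')\simeq(\Pi,\mathbf Z).\tag{5}$$

*Size of one step.* Let $w=|D_\tau\zeta|$. By (3) and (4), $\|w\|_2\preceq\eta^{-1/2}$. By Lemma 4, $w\le Q_0+Q_1+Q_2$, where $Q_0=\sum\lambda_i^{-1/2}Y_i$ is summed over the high $i$ with $\nu^i\le\eta$. We have $Q_0+Q_1\prec\eta^{-1/2+\delta/2}$ and $w\min(1,w/\gamma)\le2w(Q_0+Q_1)/\gamma+2Q_2$. Hence
$$\|w\min(1,w/\gamma)\|_2=O(\eta^{-1/2-c}).\tag{6}$$
For low $j$, Lemma 1(d) gives $E[Y_jP_t(Q_0+Q_1)]\preceq\nu^j\eta^{-3/2}$ and $\|Y_j\|_2^2\preceq\nu^j/\eta$. Applying Cauchy–Schwarz to the term with $Q_2$, we obtain
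$$E[Y_jP_tw]=O(\nu^{j/2}\eta^{-1-c}).\tag{7}$$

*The Stein equation.* For measurable $h_0$ with values in $[0,1]$, let $h(x,z)=Eh_0(x,z+\gamma\mathbf Z')$. Write $\nabla_j$ for the forward difference in $x_j$, and $\partial_i$ for $\partial/\partial z_i$. The operator
$$\mathcal Af=\sum_{j\text{ low}}\big[\lambda_j\nabla_jf(x,z)-x_j\nabla_jf(x-e_j,z)\big]+\sum_{i\text{ high}}\big[\partial_i^2f-z_i\partial_if\big]$$
generates independent immigration–death and Ornstein–Uhlenbeck processes, with stationary law that of $(\Pi,\mathbf Z)$. Thus $f=\int_0^\infty(e^{t\mathcal A}h-Eh(\Pi,\mathbf Z))\,dt$ solves $\mathcal Af=Eh(\Pi,\mathbf Z)-h$.

At time $t$, a low coordinate contains an independent Poisson summand of mean $\lambda_j(1-e^{-t})$. A high coordinate, together with the smoothing in $h$, contains a normal summand of variance $1-e^{-2t}+\gamma^2$. For $r\le2$, the $r$-th difference of a Poisson law of mean $\mu$ has $\ell^1$ norm $O((1+\mu)^{-r/2})$. Consequently, each operator $\sqrt{\lambda_j}\nabla_j$ applied to $e^{t\mathcal A}h$ contributes a factor $O(e^{-t}(\min(t,1)+1/\eta)^{-1/2})$. Each $\partial_i$ contributes the same factor with $\gamma^2$ in place of $1/\eta$. Integrating over $t$ gives the following uniform bounds:

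- one of these operators applied to $f$ gives $O(1)$;
- any two of them give $O(\log\eta)$;
- three derivatives in $z$ give $O(1/\gamma)$.

*High coordinates.* Let $g=\partial_if(\check X,\zeta)$ and $t_0=\log^2\eta$. The spectral gap gives
$$E[\zeta_ig]=\int_0^{t_0}E\Gamma(P_t\zeta_i,g)\,dt+O(e^{-t_0}).$$
By Taylor's theorem and the bounds above,
$$D_\tau g=\sum_l\partial_l\partial_if(\check X,\zeta)\,D_\tau\zeta_l+O^*\Big(w\min(1,w/\gamma)+\sum_{j\text{ low}}\nu^{-j/2}Y_j\Big).$$
Since $|D_\tau P_t\zeta_i|\le P_tw$, the remainder contributes $O(\eta^{-c})$ to the integral, by (6) and (7). By (4) and Lemma 5, $\int_0^{t_0}\Gamma(P_t\zeta_i,\zeta_l)\,dt$ is within $O(\eta^{-c})$ of $\mathbf 1_{i=l}$ in $L^2$. Therefore $E[\zeta_i\partial_if-\partial_i^2f]=O(\eta^{-c})$.

*Low coordinates.* Now let $g=\nabla_jf$, and let $\check X',\zeta'$ be evaluated at $\omega'=\omega\tau$. Since $2jX_j=\sum_aK_j(a)$,
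$$E[X_jg(\check X-e_j,\zeta)]=\frac\eta{2j}E[K_j(a)g(\check X',\zeta')]+\mathcal R,$$
where
$$\mathcal R\preceq\eta\nu^{-j/2}E\Big[K_j(a)\Big(w+\sum_{i\text{ low}}\nu^{-i/2}|D_i+\mathbf 1_{i=j}|\Big)\Big].$$
Condition on a $2j$-cycle $H$ using $a$. Then $|D_i+\mathbf 1_{i=j}|$ is at most the number of $2i$-cycles other than $H$ that use $a$ or $a'$ in $\omega$ or in $\omega'$. The edges of $\omega'$ prescribed by $H$ form a path unless $a'$ lies at a node of $H$. That exception has probability $O^*(1/\eta)$, and the prescribed edges then contain at most two cycles. Lemma 1(b) thus gives $E[K_j(a)|D_i+\mathbf 1_{i=j}|]\preceq\nu^{i+j}/\eta^2$. Together with (7), this shows that $\mathcal R=O(\eta^{-c})$.

Let $b=\omega(a)$. The count $K_j(a)$ in $\omega$ differs from $K_j(a,b)$ in $\omega'$ only by the cycles using both $a$ and $a'$. Their expected number is $O^*(\nu^j/\eta^2)$. Given $\omega'$, the pair $(a,b)$ is uniform among the pairs not matched to each other. By Lemma 3(c), it follows that $\frac\eta{2j}E[K_j(a)\mid\omega']$ is within $O^*(\nu^j/\sqrt\eta)$ of $\lambda_j$ in $L^1$. As $g\preceq\nu^{-j/2}$ and $\omega'$ is uniform,
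$$E[X_jg(\check X-e_j,\zeta)-\lambda_jg(\check X,\zeta)]=O(\eta^{-c}).$$
Summing over the coordinates gives $E\mathcal Af(\check X,\zeta)=O(\eta^{-c})$, uniformly in $h_0$. Since $\mathbf Z+\gamma\mathbf Z'\simeq\mathbf Z$, this proves (5).

*Removal of the smoothing.* Let $[\cdot]$ denote rounding of each coordinate to the nearest integer, and put $u=[\gamma\hat\Sigma^{1/2}\mathbf Z']$. Since $\sum_{j\text{ low}}v_j^2/\lambda_j=o(1)$, deleting the low coordinates of $\theta$ at most triples $\|\theta\|_\Sigma$. Hence
$$\|(0,u)\|_*\le3|\hat\Sigma^{-1/2}u|\le3\gamma|\mathbf Z'|+O^*(\eta^{-1/2+\delta/2}),$$
which is likely to be below $\eta^{-1/2+3\delta}$. By Lemma 6 and (5),
$$X\simeq(\check X,\hat X+u)=\big(\check X,[E\hat X+\hat\Sigma^{1/2}(\zeta+\gamma\mathbf Z')]\big)\simeq\big(\Pi,[E\hat X+\hat\Sigma^{1/2}\mathbf Z]\big).$$
Lemma 2 gives $|EX_j-\lambda_j|/\sqrt{\lambda_j}\preceq\eta^{-\varepsilon/2}$, so we may replace $EX_j$ by $\lambda_j$. Thus $X\simeq G$, where
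$$G_j=\Pi_j\quad(j\text{ low}),\qquad G_j=[\lambda_j+v_jZ+\sqrt{\lambda_j}Z_j]\quad(j\text{ high}),\tag{8}$$
and $Z,Z_j$ are independent standard normal variables, independent of $\Pi$.

*Comparison with the mixed Poisson law.* Condition on $Z$, with $|Z|\le\log\eta$. Then $\Lambda_j=\lambda_j+v_jZ+O^*(\lambda_j/\eta)$. For low $j$, the distance between $M_j$ and $G_j$ is $O(|\Lambda_j-\lambda_j|/\sqrt{\lambda_j})\preceq\eta^{-\delta/2}$. For high $j$, Stirling's formula shows that $M_j$ is within $O(\Lambda_j^{-1/2})$ of a rounded normal variable with mean and variance $\Lambda_j$. That variable is within $O^*(\sqrt{\lambda_j}/\eta+\eta^{-1/2})$ of $G_j$. Both vectors have independent coordinates given $Z$, so $G\simeq(M_1,\dots,M_k)$. $\blacksquare$

**Proof of Theorem 1.** In (8), $G_1$ is independent of the other coordinates, and $\Pr(G_1=0)=e^{-\nu/2}\ge c$. Conditioning both sides of $X\simeq G$ on the first coordinate being zero gives
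$$(N_4,\dots,N_{2k})\simeq(G_2,\dots,G_k)\simeq(M_2,\dots,M_k)$$
in $\mathcal G$. $\blacksquare$

**Remark 1.** The polynomial bound of Theorem 2 does not extend to $\nu^k\ge\eta^2$. Take the smallest such $k$, and let $S=X_k/\lambda_k-2X_{k-1}/\lambda_{k-1}+X_{k-2}/\lambda_{k-2}$. By (11) in Appendix I, $ES=(4-b_u-b_w)/\eta+O^*(\eta^{-2})$. Jensen's inequality gives $b_u\ge\nu_u+1$ and $b_w\ge\nu_w+1$, so $ES\le-c/\eta$. By Lemma 2, $\|S\|_2\preceq1/\eta$. The same statistic of the $M_j$ has nonnegative mean, by convexity, and $L^2$ norm $\preceq1/\eta$. Applying Cauchy–Schwarz under an optimal coupling shows that the distance is at least $\eta^{-o(1)}$.

### B. An Application

We now determine how far the independent Poisson law of [1] extends. Let
$$\Psi(\kappa)=d_{TV}\big(\mathcal N(0,1),\mathcal N(0,1+\kappa)\big),\qquad \kappa_k=\frac{\sigma^2}{2\eta}\sum_{j=2}^kj\nu^j.$$

**Corollary 1.** *Assume the irregular case of Condition A. Uniformly over all $k\ge2$, the total variation distance in $\mathcal G$ between $(N_4,\dots,N_{2k})$ and independent Poisson variables with means $\nu^j/(2j)$ equals*
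$$\Psi(\kappa_k)+O(\eta^{-c}).$$
*It tends to $0$ if and only if $k\nu^k/\eta\to0$, and to $1$ if and only if $k\nu^k/\eta\to\infty$.*

*Proof.* First let $\nu^k\le\eta^{2-\varepsilon}$. Up to $O(\eta^{-c})$, the distance is that between $(G_2,\dots,G_k)$ and the same vector with all $v_j$ replaced by $0$. In both vectors, adding independent uniform variables on $[-1/2,1/2]$ undoes the rounding, up to an error $O(\sum_{j\text{ high}}\lambda_j^{-1/2})$.

After rescaling and a rotation, the two normal laws differ only in one coordinate. Its variances are $1$ and $1+\sum_{j\text{ high}}v_j^2/\lambda_j=1+\kappa_k+O(\eta^{-c})$. The formula follows because $\Psi$ is Lipschitz.

Both the distance and $\Psi(\kappa_k)$ are nondecreasing in $k$, and both are $1-O(\eta^{-c})$ at the largest $k$ just treated. This covers all larger $k$. Finally, $\kappa_k=\Theta(k\nu^k/\eta)$. $\blacksquare$

Beyond this threshold, independence itself fails. If $k\nu^k/\eta\to\infty$ and $\nu^k\le\eta^{2-\varepsilon}$, then (8) shows that the two variables $(N_{2j}-\lambda_j)/v_j$, for $j=k-1$ and $j=k$, converge jointly to $(Z,Z)$.

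**Example 1.** In the first irregular ensemble of [1], fractions $3/7$ and $4/7$ of the edges meet variable nodes of degrees $3$ and $4$, and all check nodes have degree $7$. Then $\nu=108/7$, $s_u=1/27$, $s_w=0$ and $\sigma^2=4/8181$. Irregularity on one side therefore suffices for the transition, which occurs at length $2\log_\nu\eta-2\log_\nu\log\eta+O(1)$.

## IV. Conclusion

Under Condition A, one Gaussian fluctuation of the growth rate accounts asymptotically for all dependence among the cycle multiplicities with $\nu^k\le\eta^{2-\varepsilon}$. For irregular ensembles, this gives the exact Poisson threshold and the error across the transition. We have not treated unbounded degrees, or sequences for which $s_u+s_w$ is positive but tends to zero. The exponent $2$ is shown to be best possible only in the sense of Remark 1.

## Appendix I

We use two counting rules. There are $\eta\nu_u$ ways to choose a node of $U$ with an ordered pair of distinct cells, and $\eta\nu_w$ ways for $W$. Condition on $H\subset\omega$, where $|H|\le\sqrt\eta$. Then $\ell=O(\log\eta)$ further prescribed edges are present with probability at most $2\eta^{-\ell}$. Consider $q$-tuples of edge-disjoint paths outside $H$, with prescribed ends and prescribed positive lengths summing to $\ell$. Their expected number is therefore at most
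$$(C/\eta)^q\nu^{\ell/2}.\tag{9}$$

Next, consider a bipartite pattern $(V,E)$ of size $O(\log\eta)$ in which the node $z$ uses $d_z$ labelled cells, with $d_z=2$ for all but boundedly many $z$. Let $m_z=E[\xi(\xi-1)\cdots(\xi-d_z+2)]$, where $\xi$ is $\xi_u$ or $\xi_w$ according to the side of $z$. There are $\eta m_z$ ways to place $z$. Discarding placements with a repeated node, the expected number of labelled copies is
$$\eta^{|V|-|E|}\Big(\prod_zm_z+O^*(\nu^{|E|/2}/\eta)\Big).\tag{10}$$

**Proof of Lemma 1.** (a) The multigraph has $\exp(O(\log^{5/4}\eta))$ subtrees with at most $(\log\eta)^{5/4}$ edges. Given that a prescribed such tree is present, at least $\sqrt{\log\eta}$ further edges join its nodes with probability at most $(C\log^3\eta/\eta)^{\sqrt{\log\eta}}$. A union bound gives the claim.

(b) A path not contained in $H$ consists of $q\ge1$ pieces outside $H$ and $q+1$ possibly trivial pieces inside $H$. Two nodes are joined by at most $2^{\sqrt{\log\eta}}$ paths of $H$. The inside pieces and the outside lengths can thus be chosen in $(\eta^{o(1)})^{q+1}$ ways. Now sum (9) over $q$.

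(c) Expand the $p$-th moment into $p$-tuples of paths, added one at a time. The counts are polynomially bounded, so by (a) we may keep only the tuples with sparse union. At each step, at most $\eta^{o(1)}$ candidates lie in the union of the earlier paths, and (b) bounds the others. If one end is free, sum (b) over that end.

(d) The first two bounds follow from (b) and (c). The event $|D_j|\ge2$ requires two cycles through the cells of $\tau$ in one configuration, so we apply (b) twice. For the last bound, $P_t$ is an average over maps $\omega\mapsto\omega g$, where $g$ permutes $A$. It thus suffices to count pairs formed by a $2j$-cycle of $\omega$ and a $2i$-cycle of $\omega g$, each through a given node, for fixed $g$. The first cycle prescribes only $2j<2i$ edges of $\omega g$. These cannot contain the second cycle, so (a) and (b) apply. $\blacksquare$

**Proof of Lemma 2.** Put $b_u=E[\xi_u^2(\xi_u+1)]/\nu_u^2$ and $\beta_u=E[\xi_u(\xi_u-1)]/\nu_u^2=s_u+1-1/\nu_u$, and define $b_w,\beta_w$ likewise. A prescribed $2j$-cycle is present with probability $(\eta-2j)!/\eta!$. Inclusion–exclusion on repeated nodes gives
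$$\phi(j):=\frac{EX_j}{\lambda_j}=1+\frac1\eta\Big[\binom{2j}2-\binom j2(b_u+b_w)\Big]+O^*(\eta^{-2}).\tag{11}$$

We classify ordered pairs of cycles by their intersection. Identical cycles contribute $\mathbf 1_{i=j}EX_j$. By (9), pairs whose intersection has at least two components contribute $O^*(\nu^{i+j}/\eta^2)$. Up to an error of this size, (10) and (11) give the other contributions, in units of $ij\lambda_i\lambda_j/\eta=\nu^{i+j}/(4\eta)$.

1. Node-disjoint pairs have expected number $\lambda_i\lambda_j\phi(i+j)$. After subtracting $EX_iEX_j$, they contribute $4-b_u-b_w$.
2. Pairs meeting only in one node of $U$ contribute $E[\xi_u(\xi_u-1)(\xi_u-2)]/\nu_u^2=b_u-4-4s_u+2/\nu_u$, each pair having four labellings. There is a corresponding term for $W$.
3. Pairs meeting in a path of $2r+1$ edges, $r\ge0$, contribute $4\beta_u\beta_w\nu^{-r}$. Pairs meeting in a path of $2r$ edges, $r\ge1$, have two labellings and contribute $2(\nu_u\beta_u^2+\nu_w\beta_w^2)\nu^{-r}$.

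The common path has at most $2i-1$ edges, so the third class sums to $\mathcal V(\beta_u,\beta_w)+O(\nu^{-i})$. Expanding (2) gives
$$\mathcal V(\beta_u,\beta_w)=\sigma^2+4s_u+4s_w+4-2/\nu_u-2/\nu_w.$$
The three classes therefore add up to $\sigma^2+O(\nu^{-i})$, as required. $\blacksquare$

**Proof of Lemma 3.** (a) For $i,i'\in\{j-1,j\}$, count pairs formed by an $i$-route and an $i'$-route with the same end cells. Identical routes contribute $\mathbf 1_{i=i'}\nu^i/\eta+O^*(r_j)$ to $E[K_iK_{i'}]$.

If the union has exactly one cycle, the routes share their first $p$ and last $p'$ edges and are otherwise disjoint. By (10), such pairs contribute $w_{p,p'}\nu^{i+i'}/\eta^2+O^*(r_j)$, where $w_{p,p'}=O(\nu^{-(p+p')/2})$ does not depend on $i,i'$. Every $(p,p')$ with $p+p'\le2j-4$ is available for all $i,i'$, and the others contribute $O^*(r_j)$. By (9), unions of higher cycle rank also contribute $O^*(r_j)$. Hence
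$$E[K_iK_{i'}]=\mathbf 1_{i=i'}\nu^i/\eta+\bar w\,\nu^{i+i'}/\eta^2+O^*(r_j),$$
with the same $\bar w$ for all $i,i'$. The terms with $\bar w$ cancel in $ER_j^2$. When $y=\omega(x)$, each pattern has one more edge and we average over $\eta$ pairs instead of $\eta^2$, so the calculation is unchanged.

(b) Count pairs of routes from $x$ with free ends. If their union is a tree and they share $p\le2j-4$ initial edges, their expected number is $w_p\nu^{i+i'}+O^*(\nu^{2j}/\eta)$, with $w_p$ independent of $i,i'$. The main terms cancel as before. The other trees contribute $O(\nu^j)$. Unions with a cycle contribute $O^*(\nu^{2j}/\eta)$, by (9). Dividing by $\eta^2$ gives the claim, and the other argument is symmetric.

(c) By (10), the expected numbers of routes and of ordered node-disjoint pairs of routes are $\eta\nu^j$ and $\eta^2\nu^{2j}$, each with relative error $O^*(1/\eta)$. By Lemma 1(c), intersecting pairs contribute $O^*(\eta\nu^{2j})$. $\blacksquare$

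**Proof of Lemma 4.** Let $\eta<\nu^j\le\eta^{2-\varepsilon/2}$, and put $T=(\nu^j/\eta)^{1/2}$ and $F=R_j(a,\omega(a))$, with $a$ uniform. We first show that
$$F=F_1+F_2,\qquad F_1\prec T,\qquad \|F_2\|_2=O(\eta^{-c}T).\tag{12}$$
We may enlarge the probability space, since taking conditional expectations given $(\omega,a)$ preserves these bounds.

*Exploration.* Let $i$ be the largest integer with $\nu^i\le\eta$, and let $h=j-i$. Let $H$ consist of all edges at nodes within distance $h-1$ of the ends of the edge at $a$. By Lemma 1(c), $|H|\prec T$.

Couple the exploration of $H$ with the branching process in which every revealed partner is an independent uniform cell. With probability $1-O^*(T^2/\eta)$, they agree and $H$ is a tree. In the branching process, let $x_1,\dots,x_S\in A$ and $y_1,\dots,y_{S'}\in B$ be the cells through which the nodes at depth $h$ are entered. Given $S,S'$, these cells are independent and uniform. The generation sizes $S,S'$ are independent, $E[SS']=\nu^h$, and $S,S'\prec T$, since the offspring numbers are bounded and $\nu\ge1+c$.

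Take an independent uniform configuration $\tilde\omega$. Delete its edges at the cells of $H$, insert $H$, and match the freed cells uniformly by *repair edges*. By symmetry, the result is uniform subject to containing $H$, so we take it as $\omega$. Also by symmetry, given $(\omega,a)$, each edge outside $H$ is a repair edge with probability at most $|H|/(\eta-|H|)$.

Suppose that $H$ is a tree and agrees with the branching process. A $2j$-cycle using $a$ then consists of a path of $2h+1$ edges in $H$ and an $i$-route from some $x_s$ to some $y_t$. These cycles correspond bijectively to the $i$-routes of $\tilde\omega$ between the same cells, apart from three kinds of exceptions.

1. A route of $\tilde\omega$ has an interior node in $H$. By (9), the expected number of such routes is $O^*(T^3\nu^i/\eta^2)$.
2. A cycle uses a repair edge. The expected number of such cycles is $O^*(T^2\cdot T/\eta)$.
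3. The route of a cycle has an interior node in $H$. This node is joined to an end of the edge at $a$ by a path of length at most $h$ that is not contained in the cycle. By Lemma 1(b), the expected number is again $O^*(T^2\cdot T/\eta)$.

The same holds for $j-1$ and $i-1$. Let $\tilde R$ be $R_i$ evaluated at $\tilde\omega$. Since $T^2/\eta\le\eta^{-\varepsilon/2}$, it is likely that $|F-\sum_{s,t}\tilde R(x_s,y_t)|\le\eta^{-c}T$.

*Centering.* As in the Hoeffding decomposition, obtain $R^\circ$ from $\tilde R$ by subtracting the row and column means and adding the overall mean. By Lemma 3(b), $\|\tilde R-R^\circ\|_2\preceq\eta^{-1/2}$ at a uniform pair. Put $F_1=\sum_{s,t}R^\circ(x_s,y_t)$. The centering changes the sum by $O^*(T^2/\sqrt\eta)$ in $L^1$, so it is likely that $|F-F_1|\le\eta^{-c}T$.

Apply the Marcinkiewicz–Zygmund inequality first to the $x_s$ and then to the $y_t$. Given $\tilde\omega,S,S'$, it bounds the $L^p$ norm of $F_1$ by $C_p\sqrt{SS'}\max|R^\circ|$. Lemma 1(c) gives $\max|R^\circ|\prec1$, so $F_1\prec T$.

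By orthogonality, $EF_1^2=\nu^hE(R^\circ)^2$. Lemma 3 now shows that $EF_1^2$ and $EF^2$ both equal $(1+\nu)T^2(1+O(\eta^{-c}))$. With $F_2=F-F_1$, we have
$$EF_2^2=EF^2-EF_1^2-2E[F_1F_2].$$
The likely event contributes $O(\eta^{-c}T^2)$ to $E|F_1F_2|$. So does its complement $\mathcal B$, by Hölder's bound $\|F_1\|_4\|F_2\|_2\Pr(\mathcal B)^{1/4}$. This proves (12).

*Passage to $D^+$.* The variable $D_j-\nu D_{j-1}$ is a signed sum of four variables distributed as $F$, corrected for the cycles that use both $a$ and $a'$. The number of those cycles is $\prec T^2$ and has mean $O^*(\nu^j/\eta^2)$. Its $L^2$ norm is thus $O(\eta^{-c}T)$, and (12) holds for $D_j-\nu D_{j-1}$ as well.

Let $k'$ be the largest integer with $\nu^{k'}\le\eta^{2-\varepsilon/2}$. For $\|\theta\|_\Sigma\le1$, let $t_j=\sum\theta_l\nu^l$, summed over $l<j$ with $l\le k$ and $\nu^l>\eta$. Summation by parts gives
$$\theta\cdot D^+=t_{k'}\nu^{-k'}D_{k'}-\sum_{j\le k',\ \nu^j>\eta}t_j\nu^{-j}(D_j-\nu D_{j-1}).$$
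Since $t_j\preceq\nu^{j/2}$ uniformly in $\theta$, (12) bounds the sum as required.

In the irregular case, $|\theta\cdot v|\le1$ and $\sigma\ge c$ give $\sum_{l\le k}\theta_l\nu^l=O(\sqrt\eta)$. Hence $t_{k'}\preceq\sqrt\eta$, and the first term is $\prec\eta^{-1/2}$ by Lemma 1(d). In the bi-regular case, $t_{k'}\preceq\nu^{k/2}$, while $\|D_{k'}\|_2^2\preceq\nu^{k'}/\eta$ by (3) and Lemma 2. The supremum of the first term over $\theta$ then has $L^2$ norm $O^*(\eta^{-1/2-\varepsilon/4})$. $\blacksquare$

**Proof of Lemma 5.** For a transposition $\rho=(b\,b')$ of $B$, let $D'_\rho F(\omega)=F(\rho\omega)-F(\omega)$. We claim that
$$\sum_\tau|D'_\rho D_\tau X_j|\prec\eta+\nu^j.\tag{13}$$
Let $J$ count the $2j$-cycles using $b$ or $b'$. Since $D'_\rho X_j=D'_\rho J$, it suffices to bound $\sum_\tau|D_\tau J|$. We use Lemma 1(c) in three cases.

- Each of the $J\prec1+\nu^j/\eta$ existing cycles is destroyed by at most $2j\eta$ transpositions.
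- A created cycle with one new edge comes from a path of $2j-1$ edges through the node of $b$ or $b'$. There are $\prec\nu^j$ such paths, and each determines $\tau$ up to $O(1)$ choices.
- A created cycle with two new edges comes from one or two old cycles of total length $2j$, one of which uses $b$ or $b'$. These determine $\tau$ up to $O(j^2)$ choices. Since $X_l\prec\eta+\nu^l$, their number is $\prec\sum_{i\le j}(1+\nu^i/\eta)(\eta+\nu^{j-i})\preceq\eta+\nu^j$.

This proves (13). By symmetry, the same bound holds for the sum over $\rho$ with $\tau$ fixed.

Let $F=\theta\cdot X$ and $F'=P_t(\theta'\cdot X)$. Define the matrix $\mathsf M_{\rho\tau}=|D'_\rho D_\tau F|/\eta$, and define $\mathsf M'$ likewise from $F'$. The operator $P_t$ commutes with both differences and contracts every $L^p$. So, by (13), all row and column sums of both matrices are
$$\prec\sum_{j\le k,\ \nu^j>\sqrt\eta}\nu^{-j/2}(1+\nu^j/\eta)=O(\eta^{-c}).$$
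By Schur's test, their operator norms obey the same bound. Moreover,
$$|D'_\rho\Gamma(F,F')|\le\sum_\tau\mathsf M_{\rho\tau}|D_\tau F'(\omega)|+\sum_\tau\mathsf M'_{\rho\tau}|D_\tau F(\rho\omega)|.$$
In the mean square of the last sum, substitute $\rho\omega$ for $\omega$, which leaves $\mathsf M'_{\rho\tau}$ unchanged. Then (3) and (4) give
$$\mathrm{Var}\,\Gamma(F,F')\le\frac1{2\eta}\sum_\rho E\big(D'_\rho\Gamma(F,F')\big)^2\preceq\eta^{-2c}\big(1+E\Gamma(F,F)+E\Gamma(F',F')\big)\preceq\eta^{-2c}.\qquad\blacksquare$$

**Proof of Lemma 6.** Let $\langle x\rangle$ be the distance from $x$ to $2\pi\mathbb Z$. Put $r=\eta^{1/2-4\delta}$ and
$$\Theta=\{\theta\in[-\pi,\pi]^k:\ r/(2\nu)\le\|\theta\|_\Sigma\le r\}.$$

*Frequencies in $\Theta$.* We show that $\omega$ is likely to satisfy
$$E_\tau\langle\theta\cdot D\rangle^2\ge c\eta^{-8\delta}\quad\text{for all }\theta\in\Theta.\tag{14}$$
Apply Lemma 5 to the pairs in a $\Sigma$-orthonormal basis of the vectors that vanish on $\{j:\nu^j\le\sqrt\eta\}$. With (3) and (4), it is then likely that $E_\tau(\theta\cdot D)^2\ge\|\theta\|_\Sigma^2/\eta$ for all such vectors. Deleting these coordinates from $\theta\in\Theta$ changes $\|\theta\|_\Sigma$ by $O^*(\eta^{1/4})$. By Lemma 1(d), it is likely to change $(E_\tau(\theta\cdot D)^2)^{1/2}$ by at most $\eta^{-1/5}$, uniformly in $\theta$. Thus it is likely that $E_\tau(\theta\cdot D)^2\ge c\eta^{-8\delta}$ on $\Theta$.

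Let $J=\sup_{\theta\in\Theta}|\theta\cdot D|$, and let $n_D=\sum|D_j|$, summed over $\nu^j\le\eta^{1-6\delta}$. For all other $j$, we have $\theta_j\preceq\eta^{-\delta}$. Lemmas 1(d) and 4 give
$$J\le\pi n_D+Q+rQ_2,\qquad Q\prec\eta^{-\delta},\qquad n_D\prec1,\qquad \Pr(n_D\ge2)\preceq\eta^{-12\delta}.$$
The event $J>4$ requires $n_D\ge2$, $Q>0.4$ or $rQ_2>0.4$. Hence
$$E[J^2\mathbf 1_{J>4}]\preceq\eta^{-12\delta}+r^2EQ_2^2=O(\eta^{-8\delta-c}).$$
Since $\langle x\rangle\ge|x|/2$ for $|x|\le4$, Markov's inequality now yields (14).

*Larger frequencies.* Define $\theta^{(\ell)}_j=\theta_{j+\ell}$, with zero entries for $j+\ell>k$. We have $\lambda_{j-1}\ge\lambda_j/\nu$ and $v_{j-1}=v_j/\nu$. Therefore $\|\theta^{(1)}\|_\Sigma\ge\|\theta\|_\Sigma/\nu-O(1)$ on $[-\pi,\pi]^k$. As $\theta^{(k)}=0$, every $\theta$ in this cube with $\|\theta\|_\Sigma>r$ has $\theta^{(\ell)}\in\Theta$ for some $1\le\ell\le k$. We next realize these index shifts inside the graph.

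*Gadgets.* A gadget of order $\ell$ consists of a path of $2\ell-1$ edges, additional cells $a\in A$ and $b\in B$ at its two end nodes, and further cells $a',x,x'\in A$ and $b',y,y'\in B$. It has four *states*, obtained by matching $\{a,a'\}$ to $\{y,y'\}$ and $\{x,x'\}$ to $\{b,b'\}$ in either way. We use $m=\lceil\eta^{9\delta}\rceil$ gadgets of each order $\ell\le k$.

Gadgets can be found in a uniform configuration by exploration. Start at a uniform cell $a$, repeatedly choose another cell of the current node uniformly and follow its edge, and finish by choosing $b$ in the same way. Choose $a',b'$ uniformly. Name the partners of $\{a,a'\}$ as $y,y'$, and those of $\{b,b'\}$ as $x,x'$, in random order.

Up to an error $O^*(m^2/\eta)$ in total variation, all gadget nodes are distinct, they are entered through independent uniform cells, and the states are uniform and independent of everything else. Given the gadgets and their states, the other cells are matched uniformly.

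Up to the same error, we may therefore generate $\omega$ as follows.

1. Take a uniform $\tilde\omega$. For each gadget $g$, take an independent uniform transposition $\tau_g=(x\,x')$, and set $y=\tilde\omega(x)$ and $y'=\tilde\omega(x')$.
2. Choose the remaining gadget cells, called *inner* cells, independently of these choices. Use uniform entry cells and uniform other cells of the same nodes, as above.
3. Delete the edges of $\tilde\omega$ at all gadget cells, leaving a set $\omega_0$.
4. Match the freed non-gadget cells uniformly, and insert the gadgets in independent uniform states.

Indeed, given gadgets with distinct nodes, the matching of the other cells is uniform by symmetry.

Call the nodes of the gadgets, and the nodes of the $\tilde\omega$-partners of the inner cells, *special*. They are likely to be distinct. Given the deleted edges, $\omega_0$ is uniform. By (9), the probability that $\omega_0$ contains two edge-disjoint paths with special ends and total length at most $2k$ is $O^*(m^4\nu^k/\eta^2)=O(\eta^{-c})$. We exclude this event.

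The edges outside $\omega_0$ form a forest in $\tilde\omega$, in each $\tilde\omega\tau_g$, and in every state of $\omega$. A cycle of length at most $2k$ that uses this forest must now consist of one forest path and one path of $\omega_0$ with no special interior node. Conversely, every such pair with common ends forms a cycle. Therefore, given everything except the states,
$$X(\omega)=X^0+\sum_gf_g(\text{state of }g)$$
is a constant plus a sum of independent vectors.

Let $K^0_j(x,y)$ count the paths of $2j-1$ edges in $\omega_0$ between the nodes of $x$ and $y$ that have no special interior node, with $K_j^0=0$ for $j\le0$. Consider the alternating sum of $f_g$ over the four states. All forest paths cancel except those containing the edges at both $a$ and $b$, which have $2\ell+1$ edges. Up to a common sign, the $j$-th coordinate of this alternating sum is
$$K^0_{j-\ell}(x,y')+K^0_{j-\ell}(x',y)-K^0_{j-\ell}(x,y)-K^0_{j-\ell}(x',y').$$
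This vanishes for $j\le\ell$. For $j>\ell$, it equals $D_{\tau_g}X_{j-\ell}(\tilde\omega)$, because $xy$ and $x'y'$ are isolated edges of the forest in $\tilde\omega$.

Any four real numbers satisfy $|\frac14\sum_se^{\mathrm i\varphi_s}|\le\exp(-c\langle\varphi_1-\varphi_2-\varphi_3+\varphi_4\rangle^2)$. So the conditional law $p$ of $X(\omega)$ has a characteristic function satisfying, for every $\ell$,
$$|\hat p(\theta)|\le\exp\Big(-c\sum_{g\text{ of order }\ell}\big\langle\theta^{(\ell)}\cdot D_{\tau_g}X(\tilde\omega)\big\rangle^2\Big).$$
Let $\mathcal E$ be the likely event that the special nodes are distinct, the two paths excluded above are absent, and $\tilde\omega$ satisfies (14). Choose $\ell$ with $\theta^{(\ell)}\in\Theta$, and average the last bound over the independent $\tau_g$. This gives
$$E[\mathbf 1_{\mathcal E}|\hat p(\theta)|]\le\exp(-c\eta^\delta)\qquad(\theta\in[-\pi,\pi]^k,\ \|\theta\|_\Sigma>r).\tag{15}$$

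*Fourier inversion.* Put $\beta=\eta^{-\delta}$, so that $|\theta\cdot u|\le\beta$ whenever $\|\theta\|_\Sigma\le r$. Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. On $[-\pi,\pi]$, expand
$$(1-e^{\mathrm it})\chi(t/\beta)=\sum_{l\in\mathbb Z}a_le^{\mathrm ilt}.$$
The trivial bound and two integrations by parts give $|a_l|\le C\min(\beta^2,l^{-2})$. Thus $\sum|a_l|=O(\beta)$.

The function $p(z)-p(z-u)-\sum_la_lp(z-lu)$ has a Fourier transform that vanishes for $\|\theta\|_\Sigma\le r$, and is at most $3|\hat p(\theta)|$ in modulus elsewhere. By inversion and (15), its supremum has expectation at most $3\exp(-c\eta^\delta)$ on $\mathcal E$. The function $p-p(\cdot-u)$ is supported on $\eta^{O(k)}$ points. Summing over these points, we obtain
$$E\big[\mathbf 1_{\mathcal E}\|p-p(\cdot-u)\|_{\ell^1}\big]\le O(\beta)+\eta^{O(k)}e^{-c\eta^\delta}=O(\eta^{-c}).$$
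Averaging over the conditioning completes the proof. $\blacksquare$

## References

[1] A. Dehghan and A. H. Banihashemi, "On the Tanner graph cycle distribution of random LDPC, random protograph-based LDPC, and random quasi-cyclic LDPC code ensembles," arXiv preprint, Jan. 2017.

[2] B. Bollobás, "A probabilistic proof of an asymptotic formula for the number of labelled regular graphs," *European J. Combin.*, vol. 1, 1980.

[3] B. D. McKay, N. C. Wormald, and B. Wysocka, "Short cycles in random regular graphs," *Electron. J. Combin.*, vol. 11, R66, 2004.

[4] T. Johnson, "Exchangeable pairs, switchings, and random regular graphs," *Electron. J. Combin.*, vol. 22, P1.33, 2015.

[5] I. Dumitriu and Y. Zhu, "Global eigenvalue fluctuations of random biregular bipartite graphs," arXiv:2008.11760.

[6] X. Yu, "Analysis of polynomial threshold functions on random regular graphs: Computational complexity of detecting noisy random lifts," arXiv:2608.28539.

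[7] H. Garmo, "The asymptotic distribution of long cycles in random regular graphs," *Random Structures Algorithms*, vol. 15, 1999.

[8] A. Larrauri and G. Perarnau, "First order logic of sparse graphs with given degree sequences," arXiv:2405.14836.

[9] M. Lienau, "Poisson approximation for cycles in the generalised random graph," arXiv:2405.08708.

[10] A. D. Barbour, "Stein's method and Poisson process convergence," *J. Appl. Probab.*, vol. 25A, 1988.

[11] F. Götze, "On the rate of convergence in the multivariate CLT," *Ann. Probab.*, vol. 19, 1991.

[12] A. D. Barbour, M. J. Luczak, and A. Xia, "Multivariate approximation in total variation, II: Discrete normal approximation," arXiv:1612.07519.

[13] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, vol. 143, 2009.

[14] P. Diaconis and M. Shahshahani, "Generating a random permutation with random transpositions," *Z. Wahrsch. Verw. Gebiete*, vol. 57, 1981.
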